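\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Deciding whether two quadrics intersect\\ in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact test for whether two arbitrary quadrics in $\R^n$ intersect. It uses only $n^{\omega+o(1)}$ arithmetic operations and comparisons, where $\omega<2.372$ is the exponent of matrix multiplication. We also show that every such test needs $\Omega(n^{\omega})$ operations.

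\medskip\noindent{\bf Keywords:} Intersection of quadrics, Matrix pencil, Cauchy index, Matrix multiplication, Algebraic computation tree.
\end{abstract}

\section{Introduction}

Before the intersection of two quadrics is traced in geometric modelling, one needs to know that it is non-empty. In optimization, the same question is the feasibility problem for two quadratic equations. P\'olik and Terlaky \cite[2007]{PT} asked how it can be settled without finding the intersection. Given
$$f_1(x)=x^TA_1x+2a^Tx+a_0,\qquad f_2(x)=x^TA_2x+2b^Tx+b_0$$
with real symmetric $n\times n$ matrices $A_1,A_2$, the task is to decide whether
$$\mathcal P=\{x\in\R^n: f_1(x)=f_2(x)=0\}$$
is empty.

Nguyen, Sheu and Xia \cite[2020]{NSX} gave an answer. They first compute $v=\inf(f_1^2+f_2^2)$ by semidefinite programming. When $v=0$ and each $f_i$ takes both signs, their main theorem states that $\mathcal P=\emptyset$ exactly when one quadric separates the other, or one of the problems $\inf\{\pm f_i:\pm f_j\le0\}$ has the unattained value $0$. They leave open how a machine is to tell $v=0$ from $v>0$. Wang, Sheu and Nguyen \cite[2026]{WSN} have since replaced these optimization problems by a nonhomogeneous Calabi theorem and matrix pencil algorithms. Apart from separation, their condition for $\mathcal P=\emptyset$ is that some non-trivial combination of $f_1,f_2$ is non-negative, and that its zero set contains no common zero of $f_1,f_2$.

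Both answers depend on exact information about an optimal value or a multiplier, which need not be a rational function of the data. Exact tests are available for $n=3$ (Dupont et al. \cite[2008]{DLLP}). In general dimension, exact tests with $n^{O(1)}$ operations follow from the algorithms for a fixed number of quadratic equations by Barvinok \cite[1993]{Ba}, in the homogeneous case, and by Grigoriev and Pasechnik \cite[2005]{GP}. We know of no earlier exact test which runs even in $O(n^3)$ operations on all inputs. The following example shows where the difficulty lies.

\begin{example}\label{ex1}
Let
$$f_1=-x_1^2-2x_1x_2+x_2^2+2x_3^2+x_4^2-1,\qquad f_2=x_1^2+x_2^2+2x_3x_4+1.$$
If $\alpha f_1+\beta f_2\ge0$, the variables $x_1,x_2$ force $\beta\ge\sqrt2|\alpha|$, and the variables $x_3,x_4$ force $|\beta|\le\sqrt2\alpha$. Hence $\beta=\sqrt2\alpha$. In fact $f_1+\sqrt2f_2\ge\sqrt2-1$, so $\mathcal P=\emptyset$. No rational approximation of the multiplier proves this.
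\end{example}

In this paper we determine the exponent of the problem (Theorem \ref{main}). For every $\theta>\omega$, the emptiness of $\mathcal P$ can be decided deterministically by $O(n^\theta)$ arithmetic operations and comparisons. No assumption is made on $f_1,f_2$, and the bound does not depend on their coefficients. No optimization problem is solved, and no eigenvalue or square root is computed. Conversely, $\lfloor n/3\rfloor^\omega/18$ operations are necessary, even for two concentric ellipsoids. It is known that $\omega<2.372$ \cite[2025]{ADW}, and a recent preprint \cite[2026]{OA} gives $\omega\le9/4$.

We draw on the following earlier work.
\begin{itemize}
\item The convexity of the joint range of $f_1,f_2$, due to Flores-Baz\'an and Opazo \cite[2016]{FO}. As in \cite{NSX,WSN}, it leads to a semidefinite member of a matrix pencil.
\item Fast algorithms for the Frobenius form (Storjohann \cite[2001]{St}), for Cauchy indices (Lickteig and Roy \cite[2001]{LR}), and for the polynomial whose roots are the sums of the roots of two given ones (Bostan et al. \cite[2006]{BFSS}).
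\item The discovery by Andrews \cite[2022]{An}, building on Andrews and Forbes \cite[2022]{AF}, that every non-zero multiple of the determinant is as hard to compute as a matrix product. Our lower bound adapts this argument to symmetric matrices.
\end{itemize}

The main new part is the algorithm, which proceeds as follows.
\begin{itemize}
\item Unless the pencil is diagonalizable over $\R$, linear algebra over the field of the coefficients settles the question.
\item If it is diagonalizable, each eigenvalue carries a sign, and $\mathcal P=\emptyset$ means that the signs are sorted, with a special rule for ties. An explicit commuting perturbation breaks all ties according to this rule.
\item The signs are sorted if and only if a rank sum, of the kind used in statistics by Mann and Whitney \cite[1947]{MW}, is maximal. We obtain the rank sum from a Cauchy index of degree at most $(n+1)^2$, so the eigenvalues never have to be located.
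\end{itemize}

\noindent{\bf Notations}

Put $N=n+1$, $X=(X_0,x^T)^T\in\R^N$, $e=(1,0,\dots,0)^T$, and
$$Q_1=\begin{pmatrix}a_0&a^T\\ a&A_1\end{pmatrix},\quad Q_2=\begin{pmatrix}b_0&b^T\\ b&A_2\end{pmatrix},\quad Q(t)=Q_1+tQ_2,\quad q_j(X)=X^TQ_jX.$$
Let $\mathcal Z=\{X:q_1(X)=q_2(X)=0\}$. Then $\mathcal P=\emptyset$ is equivalent to
\begin{itemize}
\item[]${\rm(E)}$\quad $e^TX=0$ for all $X\in\mathcal Z$.
\end{itemize}
Condition (E) makes sense for any symmetric $Q_1,Q_2$ and any vector $e\ne0$, and we study it in this generality. We write $\mathcal R(B)$ and $\mathcal N(B)$ for the range and the null space of $B$. ``Semidefinite'' means $B\succeq0$ or $B\preceq0$. The symbol $\tilde O$ hides logarithmic factors.

\section{Preliminary results}

This section fixes the model of computation and collects the facts that we need.

\begin{definition}{\rm\cite{BCS}}
A {\it test} is an algebraic computation tree whose inputs are the real coefficients of $f_1,f_2$. An {\it operation} either applies one of $+,-,\times,/$ to inputs, constants and earlier results, or branches on the sign of such a value. The {\it cost} of a test is the largest number of operations on a path.
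\end{definition}

The exponent $\omega\ge2$ is the infimum of all $\theta$ such that $N\times N$ matrices can be multiplied in $O(N^\theta)$ operations. It is the same for all fields of characteristic zero \cite[Chapter 15]{BCS}.

\begin{theorem}{\rm\cite[Theorem 4.16]{FO}}\label{convex}
If $A_1,A_2$ are linearly independent, the set $\{(f_1(x),f_2(x)):x\in\R^n\}$ is convex.
\end{theorem}

For a real rational function $r$ with simple poles, the {\it Cauchy index} $\Ind(r)$ is the sum of the signs of its residues at the real poles. For a monic polynomial $u$, let $C(u)$ be the matrix of multiplication by $t$ on $\R[t]/(u)$ in the monomial basis.

\begin{theorem}\label{fast}
The following can be computed deterministically.
\begin{itemize}
\item[\rm(a)] {\rm\cite[Chapter 16]{BCS}, \cite{St}} For $N\times N$ matrices over a field of characteristic zero, in $O(N^\theta)$ operations for any fixed $\theta>\omega$: products, inverses, null spaces, maximal sets of independent columns, characteristic polynomials, and the Frobenius form
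\begin{equation}\label{frob}
M=S\diag\big(C(u_1),\dots,C(u_r)\big)S^{-1},\qquad u_1\mid u_2\mid\dots\mid u_r,
\end{equation}
together with $S$. Here $u_r$ is the minimal polynomial of $M$.
\item[\rm(b)] {\rm\cite{GG,LR,BFSS}} For real polynomials of degree at most $d$, in $\tilde O(d)$ operations: products, division with remainder, gcd's, squarefree parts, discriminants, Cauchy indices of quotients, $d$ terms of the expansion of a quotient at infinity, and a monic polynomial of degree $d$ from the first $d$ power sums of its roots.
\end{itemize}
\end{theorem}

A symmetric matrix $B$ satisfies $B\succeq0$ if and only if $\det(tI+B)$ has no negative coefficient. So (a) also covers testing for semidefiniteness.

The next theorem is needed only for the lower bound. In it, computations have no divisions, and additions and multiplications by constants are not counted.

\begin{theorem}\label{tensor}
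\begin{itemize}
\item[\rm(a)] {\rm\cite{BS}} If a polynomial can be computed with $s$ multiplications, all its first partial derivatives can be computed together with $3s$ multiplications.
\item[\rm(b)] {\rm(Bini; see \cite[Chapters 15 and 20]{BCS})} If the tensor of $k\times k$ matrix multiplication is a limit of tensors of rank at most $r$, then $k^\omega\le r$.
\end{itemize}
\end{theorem}

The two lemmas below are standard; for the second, compare \cite[2013]{LLB}. We include the short proofs.

\begin{lemma}\label{one}
Let $B$ be symmetric. Then $c^Ty=0$ for every solution of $y^TBy=0$ if and only if either $c=0$, or $B$ is semidefinite and $c\in\mathcal R(B)$.
\end{lemma}

\begin{proof}
If $B$ is semidefinite, the solutions form $\mathcal N(B)$. If $B$ is indefinite, they span the whole space. Indeed, take a basis in which $B$ is diagonal with entries $0,\pm1$. The basis vectors with entry $0$ are solutions, and so are the sum and the difference of any two basis vectors with entries $1$ and $-1$.
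\end{proof}

When $Q_2$ is invertible, we put $M=-Q_2^{-1}Q_1$ and denote its minimal polynomial by $\mu$. Thus $Q(t)=Q_2(tI-M)$ and $Q_2M=M^TQ_2$.

\begin{lemma}\label{pencil}
Suppose that $\mathcal N(Q_1)\cap\mathcal N(Q_2)=\{0\}$, and that $\alpha Q_1+\beta Q_2$ is semidefinite for some real $(\alpha,\beta)\ne(0,0)$.
\begin{itemize}
\item[\rm(a)] $Q(t)$ is invertible for every non-real $t$.
\item[\rm(b)] If $Q_2$ is invertible, there is $t^*\in\R$ such that $Q(t^*)$ is semidefinite and $\gcd(\mu,\mu')$ is either $1$ or $t-t^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Q(t)v=0$ with $t\notin\R$. The real numbers $v^*Q_1v$ and $v^*Q_2v$ must both vanish. By semidefiniteness, $(\alpha Q_1+\beta Q_2)v=0$. Since $(\alpha,\beta)$ and $(1,t)$ are independent over $\mathbb C$, we get $Q_1v=Q_2v=0$. Hence $v=0$.

(b) Take $t^*=\beta/\alpha$ if $\alpha\ne0$. If $\alpha=0$, then $Q_2$ is definite, and we take $t^*$ large. By (a), the roots of $\mu$ are real.

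Let $t$ be a multiple root. There is $v=(M-tI)w\ne0$ with $(M-tI)v=0$. Then $v^TQ_2v=w^TQ_2(M-tI)v=0$, so $v^TQ(t^*)v=(t^*-t)v^TQ_2v=0$. Hence $Q(t^*)v=0$, which means $t=t^*$.

If the multiplicity were at least three, we could also take $w=(M-t^*I)z$. Then
$$w^TQ(t^*)w=-w^TQ_2v=-z^TQ_2(M-t^*I)v=0.$$
This gives $Q(t^*)w=0$ and $v=0$, a contradiction.
\end{proof}

Finally, we need a rational lower bound for the distance between roots. Let $u$ be monic with distinct real roots $r_1,\dots,r_d$, where $d=\deg u\ge1$. Put
$$\rho(u)=1+\sum_ir_i^2,\qquad \gap(u)=\rho(u)^{-d^2}\prod_{i\ne j}|r_i-r_j|.$$
We have $|r_i|\le\rho(u)/2$, so each factor of the product is at most $\rho(u)$. Therefore
\begin{equation}\label{gap}
0<\gap(u)\le|r_i-r_j|\qquad(i\ne j).
\end{equation}
The product is the discriminant of $u$. By Theorem \ref{fast}(b) and repeated squaring, $\rho(u)$ and $\gap(u)$ cost $\tilde O(d)$ operations.

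\section{Ordering the eigenvalues without computing them}

\subsection{A rank-sum criterion}\label{sec31}

Let $\pi$ be monic of degree $d$ with distinct real roots $\tau_1,\dots,\tau_d$. Let $g$ be a real polynomial which vanishes at none of them. Define the integers
$$J_0(\pi,g)=\sum_k\sgn g(\tau_k),\qquad J_1(\pi,g)=\sum_{k,l}\sgn g(\tau_k)\,\sgn(\tau_l-\tau_k).$$

\begin{lemma}\label{sorted}
Every root of $\pi$ with $g>0$ is smaller than every root with $g<0$ if and only if
\begin{equation}\label{rank}
2J_1(\pi,g)=(\deg\pi)^2-J_0(\pi,g)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be positive at $p$ of the roots. A pair $\{k,l\}$ with equal signs contributes $0$ to $J_1$. A pair with $g(\tau_k)>0>g(\tau_l)$ contributes $2\sgn(\tau_l-\tau_k)$. Hence $2J_1\le4p(d-p)=d^2-J_0^2$, with equality exactly in the stated case.
\end{proof}

For the rest of this subsection, assume that $Q_2$ is invertible and that all roots of $\mu$ are real and simple. We construct two polynomials $\pi_\pm$, and a polynomial $g$, from $Q_1,Q_2,e$.

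First choose $H\succ0$ with $HM=M^TH$. Such a matrix can be read off from \eqref{frob}. Let $H_j$ be the Hankel matrix of power sums of the roots of $u_j$. It is the Gram matrix of Hermite's form $(v,w)\mapsto\sum_{u_j(t)=0}v(t)w(t)$ on $\R[t]/(u_j)$. This form is positive definite, and multiplication by $t$ is self-adjoint for it. So we may take
\begin{equation}\label{H}
H=S^{-T}\diag(H_1,\dots,H_r)S^{-1}.
\end{equation}

Next, let $\varphi$ be the monic polynomial of least degree with $e^T\varphi(M)=0$, and let $\psi=\mu/\varphi$. Put
\begin{equation}\label{data}
\begin{gathered}
\kappa=\psi^2-\varphi^2,\qquad g=(\varphi'\psi-\varphi\psi')\,\mu,\\
K=\kappa(M)H^{-1}Q_2,\qquad \eta=\frac{\gap(\mu)}{2N(1+\tr K^2)}.
\end{gathered}
\end{equation}
Let $\pi_\pm$ be the monic squarefree part of the characteristic polynomial of $M\pm\eta K$.

\begin{theorem}\label{crit}
The polynomials $\pi_+,\pi_-$ have only real roots, at which $g\ne0$. Moreover, {\rm(E)} holds if and only if \eqref{rank} holds for $\pi=\pi_+$ or for $\pi=\pi_-$.
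\end{theorem}

\begin{proof}
The matrices $M$ and $G=H^{-1}Q_2$ are self-adjoint for the inner product $H$. They commute, because $GM=H^{-1}M^TQ_2=MG$. Take an $H$-orthonormal basis $v_1,\dots,v_N$ with
$$Mv_i=t_iv_i,\qquad Gv_i=\gamma_iv_i.$$
All $\gamma_i$ are real and non-zero. For $X=\sum y_iv_i$,
$$q_2(X)=\sum\gamma_iy_i^2,\qquad X^TQ(t)X=\sum\gamma_i(t-t_i)y_i^2.$$
The roots of $\varphi$ are the $t_i$ with $e^Tv_i\ne0$. So an eigenvalue $t$ satisfies $\varphi(t)\ne0$ exactly when $e^T$ vanishes on $\mathcal N(Q(t))$.

\medskip\noindent{\it Step 1.} We claim that (E) holds if and only if, for some $\sigma\in\{1,-1\}$,
\begin{equation}\label{order}
\sigma\gamma_i>0>\sigma\gamma_j\quad\Longrightarrow\quad t_i<t_j,\ \text{ or }\ \big(t_i=t_j\text{ and }\varphi(t_i)\ne0\big).
\end{equation}
If all $\gamma_i$ have one sign, then $\mathcal Z=\{0\}$ and both statements hold. Assume that both signs occur.

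Suppose that \eqref{order} holds, and let $t^*=\max\{t_i:\sigma\gamma_i>0\}$. Then $\sigma Q(t^*)\succeq0$, so $\mathcal Z\subset\mathcal N(Q(t^*))$. If $q_2$ is definite on this null space, then $\mathcal Z=\{0\}$. Otherwise \eqref{order} gives $\varphi(t^*)\ne0$, and $e^T$ vanishes on the null space. In both cases (E) holds.

Conversely, suppose that (E) holds. If the vectors $(\gamma_i,\gamma_it_i)$ generated $\R^2$ as a convex cone, some combination of them with all weights $w_i>0$ would vanish. The points $\sum\pm\sqrt{w_i}\,v_i$ would then lie in $\mathcal Z$. They span $\R^N$, which contradicts (E) since $e\ne0$. So these vectors lie in a closed half-plane through the origin. As the $\gamma_i$ take both signs, this means that there are $\sigma$ and $t^*$ with
$$\sigma\gamma_i(t^*-t_i)\ge0\quad\text{for all }i.$$
Now $\sigma\gamma_i>0>\sigma\gamma_j$ implies $t_i\le t^*\le t_j$. If $t_i=t_j$, then $q_2$ is indefinite on $\mathcal N(Q(t^*))$, and its zeros there belong to $\mathcal Z$. By Lemma \ref{one}, $e^T$ vanishes on $\mathcal N(Q(t^*))$. Hence $\varphi(t^*)\ne0$, and the claim is proved.

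\medskip\noindent{\it Step 2.} Fix $\sigma$. The eigenvalues of $M+\sigma\eta K$ are the real numbers
$$\tau_i=t_i+\sigma\eta\,\kappa(t_i)\gamma_i.$$
Since $\varphi$ and $\psi$ are coprime, $\kappa$ is positive at the roots of $\varphi$ and negative at the roots of $\psi$. Also $\tr K^2=\sum(\kappa(t_i)\gamma_i)^2$. Hence
\begin{equation}\label{shift}
0<|\tau_i-t_i|<\frac{\gap(\mu)}{2N}.
\end{equation}
By \eqref{gap}, $t_i<t_j$ implies $\tau_i<\tau_j$. Consider a tie $t_i=t_j$ with $\sigma\gamma_i>0>\sigma\gamma_j$. If $\varphi(t_i)\ne0$, then $\kappa(t_i)<0$ and $\tau_i<\tau_j$. If $\varphi(t_i)=0$, then $\kappa(t_i)>0$ and $\tau_i>\tau_j$. Therefore \eqref{order} is equivalent to
\begin{equation}\label{order2}
\sigma\gamma_i>0>\sigma\gamma_j\quad\Longrightarrow\quad\tau_i<\tau_j.
\end{equation}

\medskip\noindent{\it Step 3.} By \eqref{gap} and \eqref{shift}, $\mu(\tau_i)\ne0$. We have
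$$\frac{g(\tau_i)}{\mu(\tau_i)^2}=\frac{\varphi'(\tau_i)}{\varphi(\tau_i)}-\frac{\psi'(\tau_i)}{\psi(\tau_i)}=\sum_{\mu(t)=0}\frac{\sgn\kappa(t)}{\tau_i-t}.$$
The term $t=t_i$ has the sign of $\sigma\gamma_i$, and its modulus exceeds $2N/\gap(\mu)$. There are fewer than $N$ other terms, each of modulus at most $2/\gap(\mu)$. Thus
$$\sgn g(\tau_i)=\sgn(\sigma\gamma_i).$$
By Lemma \ref{sorted}, \eqref{order2} is equivalent to \eqref{rank} for $\pi=\pi_\sigma$.
\end{proof}

\subsection{Evaluating the rank sum}

The integer $J_1$ involves all pairs of roots. The next lemma evaluates it at a cost nearly proportional to the number of pairs.

\begin{lemma}\label{eval}
Let $\pi,g$ be as in Lemma \ref{sorted}, with $d=\deg\pi\le N$ and $\deg g\le2N$. Then $J_0(\pi,g)$ and $J_1(\pi,g)$ can be computed in $\tilde O(N^2)$ operations.
\end{lemma}

\begin{proof}
We have
$$\frac{\pi'}{\pi}=\sum_k\frac1{t-\tau_k},\qquad \frac{g\pi'\bmod\pi}{\pi}=\sum_k\frac{g(\tau_k)}{t-\tau_k}.$$
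The Cauchy index of the second fraction is $J_0$. Expanding both fractions at infinity gives the sums $\sum_k\tau_k^j$ and $\sum_kg(\tau_k)\tau_k^j$ for $j\le d^2$. So we know the series
$$F(z)=\sum_k\exp(\tau_kz),\qquad F_g(z)=\sum_kg(\tau_k)\exp(\tau_kz)$$
modulo $z^{d^2+1}$.

As in \cite{BFSS}, the product $F(z)F(-z)$ yields the power sums of the $d^2$ differences $\tau_l-\tau_k$, and hence the monic polynomial having these roots. Let $u$ be its squarefree part. Different pairs may have the same difference, so we separate them. With $\rho=\rho(\pi)$, put
$$\delta=\frac{\gap(u)}{2\rho},\qquad w_{kl}=\tau_l-\tau_k+\delta(\tau_l+\rho).$$
Since $|\tau_l|\le\rho/2$, each shift $\delta(\tau_l+\rho)$ lies strictly between $0$ and $\gap(u)$. Thus unequal differences stay unequal. Two pairs with equal differences have different indices $l$, and receive different shifts. So the $d^2$ numbers $w_{kl}$ are distinct. Because $u(0)=0$, we also have $w_{kl}>0$ for $\tau_l\ge\tau_k$, and $w_{kl}<0$ for $\tau_l<\tau_k$.

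Two more products of series give
\begin{align*}
\sum_{k,l}\exp(w_{kl}z)&=\exp(\delta\rho z)\,F((1+\delta)z)\,F(-z),\\
\sum_{k,l}g(\tau_k)\exp(w_{kl}z)&=\exp(\delta\rho z)\,F((1+\delta)z)\,F_g(-z).
\end{align*}
The first determines $W(t)=\prod_{k,l}(t-w_{kl})$. The second determines the first $d^2$ terms at infinity of
$$R(t)=\sum_{k,l}\frac{g(\tau_k)}{t-w_{kl}}.$$
Multiplying these terms by $W$ and taking the polynomial part gives the numerator $WR$. The poles of $R$ are distinct and non-zero, so
$$\Ind\big(tR(t)\big)=\sum_{k,l}\sgn g(\tau_k)\,\sgn w_{kl}=J_1+J_0.$$
We have used Theorem \ref{fast}(b) a bounded number of times, in degree $O(N^2)$.
\end{proof}

\section{The cost of deciding whether $\mathcal P$ is empty}

The results of Section 3 will give the upper bound. For the lower bound we need one more lemma, a version for symmetric matrices of the result of Andrews \cite{An}.

\begin{lemma}\label{multiple}
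Let $\Phi$ be a non-zero real polynomial in the entries of a symmetric $n\times n$ matrix $Y$, where $n\ge3$. Suppose that $\det Y$ divides $\Phi$, and that $\Phi$ can be computed with $s$ multiplications, counted as in Theorem \ref{tensor}. Then $6s\ge\lfloor n/3\rfloor^\omega$.
\end{lemma}

\begin{proof}
Every $Y$ near $I$ can be written as $LDL^T$, with $L$ unit lower triangular and $D=\diag(d_1,\dots,d_n)$. Expand
$$\Phi(LDL^T)=\sum_\nu c_\nu(L)\,d_1^{\nu_1}\cdots d_n^{\nu_n},$$
where the $c_\nu$ are non-zero polynomials. Since $\det Y=d_1\cdots d_n$, every $\nu_i$ is positive. Choose integers $0<w_1<\dots<w_n$ for which the numbers $w^T\nu$ are distinct. Let $m$ be the exponent $\nu$ which minimizes $w^T\nu$. Choose a unit lower triangular $U$ with $c_m(U)\ne0$.

For $\varepsilon>0$, put $E=\diag(\varepsilon^{w_1},\dots,\varepsilon^{w_n})$ and $L_\varepsilon=UELE^{-1}$. Then
$$UEYEU^T=L_\varepsilon(E^2D)L_\varepsilon^T,$$
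and $L_\varepsilon\to U$ as $\varepsilon\to0$. Therefore
\begin{equation}\label{limit}
\Phi_\varepsilon(Y):=\frac{\Phi(UEYEU^T)}{c_m(U)\,\varepsilon^{2w^Tm}}\ \longrightarrow\ d_1^{m_1}\cdots d_n^{m_n}.
\end{equation}
The polynomials $\Phi_\varepsilon$ have bounded degree and converge on an open set, so their coefficients converge. Each is computed with $s$ multiplications, since linear substitutions are free.

Let $k=\lfloor n/3\rfloor$. Substitute $Y=I+\Gamma$, where
$$\Gamma=\begin{pmatrix}0&R_1&R_3^T\\ R_1^T&0&R_2\\ R_3&R_2^T&0\end{pmatrix}$$
has $k\times k$ blocks of variables and is padded with zeros to size $n$. Let $\Gamma_i$ be its leading block of size $i-1$, and let $y_i$ be the part of column $i$ above the diagonal. Then
$$d_i=1-y_i^T(I+\Gamma_i)^{-1}y_i=1-y_i^Ty_i+y_i^T\Gamma_iy_i-\cdots.$$
The cubic term is $2(R_3R_1R_2)_{jj}$ for $i=2k+j$ with $1\le j\le k$, and it is zero for all other $i$. There are no linear terms. So the cubic part of the limit in \eqref{limit} is
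$$2\sum_{j=1}^km_{2k+j}(R_3R_1R_2)_{jj}.$$
After rescaling the rows of $R_3$, this is the tensor $\tr(R_3R_1R_2)$ of matrix multiplication.

It remains to bound the rank of the part of $\Phi_\varepsilon(I+\Gamma)$ which is trilinear in $R_1,R_2,R_3$. By Theorem \ref{tensor}(a), the derivatives with respect to $R_3$, taken at $R_3=0$, are computed with $3s$ multiplications. By induction along this computation, their quadratic parts lie in the span of $3s$ products of two linear forms. The part of such a product which is bilinear in $R_1,R_2$ has rank at most two. So the trilinear part has rank at most $6s$, and Theorem \ref{tensor}(b) gives $k^\omega\le6s$.
\end{proof}

\begin{theorem}\label{main}
\begin{itemize}
\item[\rm(a)] For every $\theta>\omega$, there is a deterministic test with rational constants which decides, for arbitrary $f_1,f_2$, whether $\mathcal P=\emptyset$ at cost $O(n^\theta)$.
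\item[\rm(b)] For $n\ge3$, every test which decides whether $\mathcal P=\emptyset$ has cost at least $\lfloor n/3\rfloor^\omega/18$. This holds even if the test need only be correct for the unit sphere and a concentric ellipsoid.
\end{itemize}
\end{theorem}

\begin{proof}
(a) An invertible linear recombination of $f_1,f_2$ does not change $\mathcal P$. We distinguish two cases, which are told apart in $O(n^2)$ operations.

\medskip\noindent{\bf Case 1}: $A_1,A_2$ are linearly dependent. We may assume $A_1=0$. Let the columns of $V$ be a basis of $\{X:a_0X_0+2a^Tx=0\}$. Then $\mathcal P=\emptyset$ if and only if $e^TVy=0$ whenever $y^TV^TQ_2Vy=0$. Lemma \ref{one} decides this.

\medskip\noindent{\bf Case 2}: $A_1,A_2$ are linearly independent. If $\mathcal P=\emptyset$, the convex set in Theorem \ref{convex} misses the origin. Then some non-trivial combination of $f_1,f_2$ is non-negative on $\R^n$. Thus
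\begin{equation}\label{necessary}
{\rm(E)}\quad\Longrightarrow\quad\alpha Q_1+\beta Q_2\succeq0\ \text{ for some }(\alpha,\beta)\ne(0,0).
\end{equation}
The test performs the following steps, and stops as soon as it has an answer.

\begin{enumerate}
\item Compute $\mathcal N(Q_1)\cap\mathcal N(Q_2)$. If $e^T$ does not vanish on it, then $\mathcal P\ne\emptyset$. Otherwise restrict $Q_1,Q_2,e$ to a complement of it, and let $N$ denote the new dimension. This preserves (E), \eqref{necessary} and $e\ne0$. From now on, (E) implies the conclusions of Lemma \ref{pencil}.

\item If $B=Q_1+\mathrm iQ_2$ is singular, then $\mathcal P\ne\emptyset$ by Lemma \ref{pencil}(a). Otherwise compute the non-zero polynomial
$$\det Q(t)=\det B\cdot\det\big(I+(t-\mathrm i)B^{-1}Q_2\big)$$
from the characteristic polynomial of $B^{-1}Q_2$. Complex numbers are handled as pairs of real ones. Find $t_0\in\{0,\dots,N\}$ with $\det Q(t_0)\ne0$, and replace $(Q_1,Q_2)$ by $(Q_2,Q(t_0))$. Now $Q_2$ is invertible.

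\item Compute $M$, its Frobenius form, and $\gcd(\mu,\mu')$. If the gcd has degree at least two, then $\mathcal P\ne\emptyset$ by Lemma \ref{pencil}(b).

\item If the gcd is $t-t^*$, test $Q(t^*)$ for semidefiniteness. If it is indefinite, then $\mathcal P\ne\emptyset$, again by Lemma \ref{pencil}(b). Otherwise $\mathcal Z=\{X\in\mathcal N(Q(t^*)):q_2(X)=0\}$, and Lemma \ref{one} decides (E).

\item Now $\mu$ is squarefree. If $\Ind(\mu'/\mu)<\deg\mu$, it has a non-real root, and $\mathcal P\ne\emptyset$ by Lemma \ref{pencil}(a). Otherwise decide (E) by Theorem \ref{crit}.
\end{enumerate}

By Theorem \ref{fast}, Case 1 and Steps 1--4 cost $O(n^\theta)$. In Step 5, the matrix $H$ is given by \eqref{H}. The rows $e^TM^j$, $0\le j\le N$, are obtained by repeated squaring, with $O(\log N)$ matrix products. Their first linear dependence gives $\varphi$.

The matrix $\kappa(M)$ is obtained from \eqref{frob}. The columns of $\kappa(C(u_j))$ are the remainders of $\kappa,t\kappa,t^2\kappa,\dots$ modulo $u_j$, and they cost $O(N\deg u_j)$ operations. The sum over $j$ is $O(N^2)$.

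The rest of \eqref{data} and the polynomials $\pi_\pm$ need a bounded number of applications of Theorem \ref{fast}. By Lemma \ref{eval}, checking \eqref{rank} costs $\tilde O(N^2)$. Logarithmic factors are absorbed by applying Theorem \ref{fast} with an exponent strictly between $\omega$ and $\theta$. This proves (a).

\medskip
(b) Let $f_1=x^Tx-1$ and $f_2=x^T(I+Y)x-1$, where $I+Y\succ0$. Then $\mathcal P=\emptyset$ if and only if $Y$ is definite.

Consider a test of cost $T$. Represent every value by a numerator and a denominator, and replace each sign test by a sign test on their product. One operation then needs at most three multiplications. So the test branches on finitely many polynomials in $Y$, each computed with at most $3T$ multiplications.

Suppose that none of the non-zero polynomials among them is divisible by $\det Y$. The polynomial $\det Y$ is irreducible. The singular positive semidefinite matrices are Zariski dense in its zero set, because every singular complex symmetric matrix is $V^TV$ for some $(n-1)\times n$ matrix $V$. Hence there is a singular $Y_0\succeq0$ at which none of these polynomials vanishes. For small $\varepsilon>0$, the inputs $Y_0$ and $Y_0+\varepsilon I$ follow the same path. But the quadrics intersect for the first input and not for the second, a contradiction.

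So some non-zero multiple of $\det Y$ is computed with at most $3T$ multiplications. By Lemma \ref{multiple}, $18T\ge\lfloor n/3\rfloor^\omega$.
\end{proof}

The upper bound extends to all systems of two quadratic equations or inequalities, and so to all the systems treated in \cite{WSN}.

\begin{corollary}
Let $\star_1,\star_2\in\{=,\le,<\}$ and $\theta>\omega$. Whether the system $f_1(x)\star_10$, $f_2(x)\star_20$ has a solution can be decided at cost $O(n^\theta)$.
\end{corollary}

\begin{proof}
A condition $f_j\le0$ is replaced by $f_j+y^2=0$ with a new variable $y$. Only strict inequalities remain to be treated.

If both conditions are strict, the system is solvable exactly when the open cone $\{q_1<0,\ q_2<0\}$ is non-empty. This is equivalent to the solvability of
$$q_1(X)+1+y^2=q_2(X)+1+z^2=0.$$

Consider $f_1<0$, $f_2=0$. If $A_2=0$ or $Q_2$ is semidefinite, then $\{f_2=0\}$ is empty or an affine subspace, and one semidefiniteness test tells whether $f_1\ge0$ on it. Otherwise $q_2$ is indefinite, so the smooth points of the cone $\{q_2=0\}$ are dense in it. Near such a point the cone cannot lie in $\{X_0=0\}$, for this would force $A_2=0$. So the points with $X_0\ne0$ are dense in the cone. The system is therefore solvable exactly when $q_1(X)+1+y^2=q_2(X)=0$ is. Theorem \ref{main}(a) completes the proof.
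\end{proof}

We close this section by applying the test to three examples.

\begin{example}
For $f_1=x_1^2$ and $f_2=x_1x_2-1$, taken from \cite{NSX}, the infimum $v=0$ is not attained. Here $Q_2$ is already invertible and $\mu=t^2$. So Step 4 applies with $t^*=0$, and $Q(0)\succeq0$. On $\mathcal N(Q(0))=\{x_1=0\}$ we have $q_2=-X_0^2$. Hence $\mathcal P=\emptyset$.
\end{example}

\begin{example}
In Example \ref{ex1}, $Q_2$ is invertible, $\varphi=t-1$ and $\psi=t^2-2$. We may take $H=\diag(1,1,1,2,1)$. The pairs $(t_i,\gamma_i)$, which the test itself never computes, are
$$(-\sqrt2,1),\quad(-\sqrt2,1/\sqrt2),\quad(1,1),\quad(\sqrt2,1),\quad(\sqrt2,-1/\sqrt2).$$
The signs of $g$ at the increasing roots of $\pi_+$ are $+,+,+,+,-$. So $J_0=3$ and $J_1=8$. Since $2\cdot8=5^2-3^2$, Theorem \ref{crit} gives $\mathcal P=\emptyset$.
\end{example}

\begin{example}
Exchange the roles of $X_0$ and $x_4$ in Example \ref{ex1}:
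$$f_1=-x_1^2-2x_1x_2+x_2^2+2x_3^2-x_4^2+1,\qquad f_2=x_1^2+x_2^2+2x_3+x_4^2.$$
The pairs $(t_i,\gamma_i)$ are unchanged, but now $\varphi=t^2-2$ and $\psi=t-1$. The tie at $\sqrt2$ is broken the other way. The signs are $+,+,+,-,+$ for $\pi_+$ and $-,-,-,-,+$ for $\pi_-$. They give $J_1=4$ and $J_1=-8$, while \eqref{rank} requires $J_1=8$. So the quadrics intersect. Indeed, take $x_4=0$, $x_3=-1/\sqrt2$, $x_2=(\sqrt2-1)x_1$ and $x_1^2+x_2^2=\sqrt2$.
\end{example}

\section{Conclusion and Discussion}

Deciding whether two quadrics intersect has exactly the exponent of matrix multiplication. The test of Theorem \ref{main} covers singular, tangent and asymptotic quadrics alike. It never leaves the field generated by the coefficients. For rational data it therefore involves no rounding, and the question in \cite{NSX} of telling $v=0$ from $v>0$ does not arise.

Our bounds count arithmetic operations, not bit operations. The numbers $\eta$ and $\delta$ are very small, and we make no claim about the behaviour of the test in floating-point arithmetic. We have not determined the optimal bit complexity of the problem, nor the exponent for three quadrics.

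\end{document}
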